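# On Confidential Messages Without Binning in the Frequency-Selective $K$-User Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— Koyluoglu, El Gamal, Lai and Poor showed that each user of the frequency-selective $K$-user Gaussian interference channel with confidential messages almost surely achieves $\frac{K-2}{2K-2}$ secure degrees of freedom (DoF), when the gains are drawn from a continuous distribution and known at all nodes. This paper gives a short proof that needs no secrecy code. Each symbol is randomized separately and arrives at every unintended receiver on top of a pad with a band-limited density. The sum has a distribution that does not depend on the symbol, so ordinary point-to-point codes suffice. The proof gives every DoF below the Xie–Ulukus value $\frac{K-1}{2K-1}$, using a number of frequency slots that does not depend on the power. The leakage is exactly zero if power is constrained in expectation, and is bounded in the block length if every codeword must meet the constraint. Extensions to an external eavesdropper are also given; the ergodic case with unknown eavesdropper gains does use a single-user wiretap code.

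## I. INTRODUCTION

Interference alignment has become a standard tool for securing wireless networks. Cadambe and Jafar [1] used it to give each user of a frequency-selective interference channel $\frac12$ DoF without secrecy. Koyluoglu, El Gamal, Lai and Poor [2, Theorem 3], [3] showed that $\frac{K-2}{2K-2}$ DoF per user remain achievable when each receiver must be kept ignorant of the other messages. Their proof combines alignment with random binning. It chooses the bin sizes so that each receiver, given the unintended messages, could decode their randomization indices over a multiple access channel. It then estimates the equivocation while the block length, the power and the number of frequency slots grow.

Later work added artificial noise. Xie and Ulukus [4] aligned the interference with structured jamming signals and showed that the optimal sum secure DoF for almost all constant gains is $\frac{K(K-1)}{2K-1}$. Their achievability proof uses the Khintchine–Groshev theorem for decoding, an entropy estimate for the leakage, and secrecy coding to remove that leakage. Vector space schemes with Gaussian artificial noise appear in [5] for X networks and in [6] for networks with unknown eavesdropper gains. Such noise also leaves a residual leakage, which is either tolerated by a weaker, high-power secrecy criterion [5] or removed by wiretap coding [6].

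In this work, we choose the signal distributions so that there is no leakage to estimate or remove. The proof has two ingredients, both of which are proved below. The first is the alignment pattern of [4], which we realize over frequency slots in the manner of [1], so that decoding is a matrix inversion. The second is a one-time pad for addition over the reals, obtained by sampling a band-limited density. This device is due to Vatedka, Kashyap and Thangaraj [7], who used it to hide two messages from a relay. Our contribution is to combine the two. Reliability and secrecy then both follow from one expansion of the received vector, equation (7) below. The argument uses no binning, no decoding by eavesdroppers and no Diophantine approximation, and its only coding theorem is Shannon's theorem for a discrete memoryless channel.

This yields every per-user secure DoF below $\frac{K-1}{2K-1}$, and in particular the value in [2]. Like [2], and unlike [4], we need many frequency slots. For completeness, we also recover the two external eavesdropper results of [2]. The main proof, in Sections VI.A and VI.B, does not depend on them.

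## II. SYSTEM MODEL

*A. $K$-User Gaussian Interference Channel with Confidential Messages*

We use the model of [2]. Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. With $F$ frequency slots, receiver $i$ observes

$$\bar{\mathbf Y}_i(t)=\sum_{k=1}^K\mathbf H_{i,k}\bar{\mathbf X}_k(t)+\bar{\mathbf Z}_i(t)\in\mathbb R^F,\qquad t=1,\dots,n. \tag{1}$$

Here $\mathbf H_{i,k}=\operatorname{diag}(h_{ik}(1),\dots,h_{ik}(F))$, and the noise entries are independent $\mathcal N(0,1)$ variables. The gains are drawn independently from continuous distributions, stay fixed, and are known to all nodes. We call $h_{ii}$ a *direct* gain and $h_{ik}$, $i\ne k$, a *cross* gain.

The messages $W_k$ are independent and uniform on sets of size $M_k$. As in the scheme of [2], each encoder may use private randomness. No randomness is shared. Every transmitted codeword must satisfy

$$\sum_{t=1}^n\|\bar{\mathbf X}_k(t)\|^2\le nFP. \tag{2}$$

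Write $\mathbf Y_i$ for the whole observation of receiver $i$, and take logarithms to base 2. A common rate $R$ is *achievable* if, for each $\epsilon>0$, some code has $\frac1{nF}\log M_k\ge R-\epsilon$ and error probability at most $\epsilon$ for every user, and

$$|\mathcal S|R-\frac1{nF}H(W_{\mathcal S}|\mathbf Y_i)\le\epsilon\qquad\text{for all } i\in\mathcal K,\ \mathcal S\subseteq\mathcal K-i. \tag{3}$$

A secure DoF of $\eta$ per user is achievable if there are achievable rates with $R/(\frac12\log P)\to\eta$ as $P\to\infty$.

We will take $M_k=\lceil2^{nFR}\rceil$. The left side of (3) is then at most $\frac1{nF}I(W_{\mathcal K-i};\mathbf Y_i)$. It therefore suffices that the *leakage* $I(W_{\mathcal K-i};\mathbf Y_i)$ be $o(n)$ at fixed $P$ and $F$.

*B. $K$-User Gaussian Interference Channel with an External Eavesdropper*

An additional node $e$ observes (1) with $i=e$, through further independent, continuously distributed gains $h_{ek}(f)$. Condition (3) is now imposed for $i=e$ and all $\mathcal S\subseteq\mathcal K$. In the first version of this model, all gains are fixed and known everywhere.

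In the *ergodic* version [3], the gains are constant on blocks of a fixed length $n_1$ and i.i.d. across blocks. The users know the gains of their own network but only the distribution of the $h_{ek}(f)$. The eavesdropper knows all gains, which we count as part of $\mathbf Y_e$.

## III. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH CONFIDENTIAL MESSAGES

Secrecy comes from the following one-dimensional form of the construction in [7].

*Lemma 1:* There are real random variables $J$ and $S(x)$, $x\in\mathbb R$, with uniformly bounded fourth moments, such that:

1) $S(x)$ takes values in $x+\mathbb Z$.

2) The characteristic function $\varphi$ of $J$ vanishes outside $[-3,3]$, and the characteristic function of every $S(x)$ equals $\varphi$ on $[-3,3]$.

Consequently, a sum $J+S(x_1)+\dots+S(x_r)$ of independent terms has characteristic function $\varphi^{r+1}$, whatever $x_1,\dots,x_r$ are.

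*Proof:* See Section VI.A. ∎

We call $J$ a *pad*. A receiver that sees $S(x)$ alone learns $x$ modulo 1, whereas one pad hides any number of such symbols completely. It remains to make each symbol arrive alone at its own receiver and on top of a pad at all the others.

Consider three users, with the pattern of [4]. Transmitter $j$ sends pads along a set $\mathcal U_j$ of directions. The other two transmitters send data along a slightly smaller set $\mathcal V_j\subset\mathcal U_j$. These sets are chosen so that receiver 1 sees five independent groups of directions:

| Directions | Contents |
|---|---|
| $h_{11}\mathcal U_1$ | pads of user 1, covering data of users 2 and 3 |
| $h_{12}\mathcal U_2$ | pads of user 2, covering data of user 3 |
| $h_{13}\mathcal U_3$ | pads of user 3, covering data of user 2 |
| $h_{11}\mathcal V_2$ | data of user 1 only |
| $h_{11}\mathcal V_3$ | data of user 1 only |

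The groups have nearly equal sizes, so user 1 gets nearly $\frac25$ of the dimensions. This exceeds the $\frac14$ of [2, Theorem 2]. The general statement is as follows.

*Theorem 2:* Let $K\ge2$ and $0\le\eta<\frac{K-1}{2K-1}$. There is an $F$, depending only on $K$ and $\eta$, such that in the model of Section II.A a secure DoF of $\eta$ per user is achievable almost surely. In particular, this holds for

$$\eta=\frac{K-2}{2K-2}=\frac{K-1}{2K-1}-\frac{K}{(2K-1)(2K-2)}.$$

At each fixed $P$, the leakage stays bounded as $n\to\infty$. It is zero if (2) is required only in expectation.

*Proof:* See Section VI.B. ∎

## IV. THE $K$-USER GAUSSIAN INTERFERENCE CHANNEL WITH AN EXTERNAL EAVESDROPPER

An eavesdropper with known gains is one more node at which the data must arrive on top of pads. This gives the following result, which includes the value $\frac{K-1}{2K}$ of [2, Corollary 4].

*Corollary 3:* If the eavesdropper's gains are fixed and known to all nodes, every secure DoF $\eta<\frac{K-1}{2K-1}$ per user is achievable almost surely.

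*Proof:* See Section VI.C. ∎

When these gains are unknown, we fill the eavesdropper's whole signal space with pads, as is done with artificial noise in [6]. The extra pads come from a user who acts as a helper, a role that rotates as in [5]. A few fading blocks remain unprotected, and we handle them with a single-user wiretap code.

*Proposition 4:* In the ergodic model of Section II.B, every secure DoF $\eta<\frac{(K-1)^2}{K(2K-1)}$ per user is achievable.

*Proof:* See Section VI.D. ∎

Since $2(K-1)^2>(K-2)(2K-1)$, this includes the value $\frac12-\frac1K$ of [2, Proposition 5]. It does not reach the value $\frac{K-1}{2K}$ obtained in [6] with a different alignment.

## V. CONCLUSIONS

We have given a short proof that $\frac{K-2}{2K-2}$ secure DoF per user, and indeed any value below $\frac{K-1}{2K-1}$, are almost surely achievable in the frequency-selective interference channel with confidential messages and known gains. Once the interference is aligned with band-limited pads, secrecy holds symbol by symbol for every choice of codebooks. What is left is a point-to-point coding problem with no secrecy constraint.

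## VI. APPENDIX

*A. Proof of Lemma 1*

Let $J$ have the density

$$p(y)=c\left(\frac{\sin(y/2)}{y/2}\right)^6,$$

where $c$ is a normalizing constant. The function $p/c$ is the characteristic function of a sum of six independent uniform variables on $[-\frac12,\frac12]$. By Fourier inversion, $\varphi$ is a multiple of the density of that sum, so it vanishes outside $[-3,3]$.

For $|\theta|\le3$, put

$$g_\theta(x)=\sum_{y\in x+\mathbb Z}p(y)e^{\mathrm i\theta y}.$$

Since $p(y)=O((1+y^6)^{-1})$, this is a continuous function of period 1. Its $l$th Fourier coefficient is $\int_{\mathbb R}p(y)e^{\mathrm i(\theta-2\pi l)y}dy=\varphi(\theta-2\pi l)$, which vanishes for $l\ne0$ because $2\pi-3>3$. Hence $g_\theta(x)=\varphi(\theta)$ for all $x$.

The case $\theta=0$ shows that the numbers $p(y)$, $y\in x+\mathbb Z$, sum to 1. Let them be the distribution of $S(x)$. Property 1 is then immediate, and property 2 is the identity just proved. The decay of $p$ bounds all the fourth moments uniformly. ∎

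*B. Proof of Theorem 2*

**1) Directions.** Regard the $h_{ik}$ as indeterminates. A monomial in them also denotes the vector in $\mathbb R^F$ of its values in the $F$ frequency slots, so that $\mathbf H_{i,k}$ acts as multiplication by $h_{ik}$.

For $j\in\mathcal K$, let $\Omega_j$ consist of $h_{jj}$ and all the cross gains, and let $N=|\Omega_j|$. Define

$$\begin{aligned}
\mathcal U_j&=\{\text{monomials in }\Omega_j\text{ with all exponents in }\{1,\dots,m+2\}\},\\
\mathcal V_j&=\{\text{monomials in }\Omega_j\text{ with all exponents in }\{2,\dots,m+1\}\}.
\end{aligned}$$

Put $a=(K-1)m^N$ and $F=K(m+2)^N+a$. Since $a/F\to\frac{K-1}{2K-1}$ as $m\to\infty$, we can fix $m$ with $a/F>\eta$.

If $k\notin\{i,j\}$, where $i=j$ is allowed, then $h_{ik}$ and $h_{ij}$ both belong to $\Omega_j$. Multiplication by $h_{ik}/h_{ij}$ changes each exponent by at most one, so

$$h_{ik}\mathcal V_j\subseteq h_{ij}\mathcal U_j\qquad(k\notin\{i,j\}). \tag{4}$$

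For each $i$, the $F$ monomials in the sets

$$h_{ij}\mathcal U_j\quad(j\in\mathcal K),\qquad h_{ii}\mathcal V_j\quad(j\ne i) \tag{5}$$

are distinct. Indeed, the only direct gain in a monomial of $h_{ij}\mathcal U_j$ is $h_{jj}$, while the direct gains in a monomial of $h_{ii}\mathcal V_j$ are exactly $h_{ii}$ and $h_{jj}$.

Different frequency slots have different variables, so the $F!$ terms in the determinant of the vectors (5) are distinct monomials in the $h_{ik}(f)$. The determinant is thus a nonzero polynomial in independent continuous random variables, and is nonzero almost surely. From now on, fix gains for which (5) is a basis of $\mathbb R^F$ for every $i$.

**2) Signals.** Let $q$ be a positive integer. In each time slot, user $k$ has $a$ data symbols $x_{k,v}\in\{0,\dots,q-1\}$, indexed by $v\in\bigcup_{j\ne k}\mathcal V_j$. It sends

$$\bar{\mathbf X}_k=q\sum_{u\in\mathcal U_k}J_u\,u+q\sum_{j\ne k}\sum_{v\in\mathcal V_j}S_{k,v}\,v. \tag{6}$$

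Here $J_u$ is a copy of $J$ and $S_{k,v}$ is a copy of $S(x_{k,v}/q)$. Given the data, all these variables are drawn independently, and afresh in each time slot.

By Lemma 1, $E\|\bar{\mathbf X}_k\|^4\le(\kappa q)^4$ for a constant $\kappa$ that does not depend on $q$ or on the data. For large $P$, take $q=\lfloor\sqrt{FP/2}/\kappa\rfloor$. Then $\|\bar{\mathbf X}_k\|^2$ has mean and standard deviation at most $FP/2$, so (2) holds in expectation.

By (4), the expansion of the received vector in the basis (5) is

$$\bar{\mathbf Y}_i=q\sum_{j\in\mathcal K}\sum_{u\in\mathcal U_j}T_{i,u}\,h_{ij}u+q\sum_{j\ne i}\sum_{v\in\mathcal V_j}S_{i,v}\,h_{ii}v+\bar{\mathbf Z}_i, \tag{7}$$

where, for $u\in\mathcal U_j$,

$$T_{i,u}=J_u+\sum_{\substack{k\notin\{i,j\},\ v\in\mathcal V_j\\ h_{ik}v=h_{ij}u}}S_{k,v}.$$

For fixed $i$, every pad and every $S_{k,v}$ with $k\ne i$ occurs in exactly one $T_{i,u}$.

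**3) Reliability.** Receiver $i$ computes the coordinate of $\bar{\mathbf Y}_i$ along each basis vector $h_{ii}v$ in the second sum of (7). It obtains $qS_{i,v}+\zeta_v$, where $(\zeta_v)$ is a fixed linear function of $\bar{\mathbf Z}_i$. The number $qS_{i,v}$ is an integer congruent to $x_{i,v}$ modulo $q$. Rounding and reducing modulo $q$ therefore gives

$$x_{i,v}+D_v \pmod q,\qquad D_v=\lfloor\zeta_v+\tfrac12\rfloor.$$

The integer vector $D=(D_v)$ does not depend on $P$ or on any transmitted signal. It has finite variance, and hence finite entropy. Each user thus has a discrete memoryless additive channel on $\mathbb Z_q^a$, with capacity at least

$$a\log q-H(D)=\frac a2\log P-O(1).$$

Let $R=\frac\eta2\log P$. Since $a>\eta F$, this capacity exceeds $FR$ for all large $P$. By the channel coding theorem [8], each user has a code with $\lceil2^{nFR}\rceil$ messages whose error probability tends to zero as $n\to\infty$.

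**4) Secrecy.** Condition on all the messages. The variables $T_{i,u}$ and $S_{i,v}$ and the noise in (7) are then independent, within and across time slots. By Lemma 1, the distribution of each $T_{i,u}$ does not depend on the data. The distribution of $S_{i,v}$ depends only on $W_i$. Hence the conditional distribution of $\mathbf Y_i$ depends only on $W_i$. As the messages are independent,

$$I(W_{\mathcal K-i};\mathbf Y_i)=0.$$

This proves the theorem when power is constrained in expectation.

**5) Power of each codeword.** To enforce (2), let a transmitter send zeros whenever its sequence would violate it. Let $B$ be the indicator that some transmitter does so, and let $\mathbf Y_i'$ be the resulting observation. Given the data, the time slots are independent, so Chebyshev's inequality and a union bound give $\Pr(B=1)\le K/n$. The error probabilities grow by at most this amount. Since $\mathbf Y_i'=\mathbf Y_i$ when $B=0$, the chain rule gives

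$$I(W_{\mathcal K-i};\mathbf Y_i')\le I(W_{\mathcal K-i};\mathbf Y_i,B,\mathbf Y_i')\le0+1+\frac Kn\sum_{k\ne i}\log M_k.$$

The right side is bounded in $n$, so (3) holds for large $n$. Thus $R=\frac\eta2\log P$ is achievable for all large $P$. ∎

*C. Proof of Corollary 3*

Add $h_{e1},\dots,h_{eK}$ to every $\Omega_j$, counting them as cross gains. Section VI.B applies with the larger $N$, and (4) now also holds for $i=e$. Hence $\bar{\mathbf Y}_e$ has the form (7) without the second sum. Step 4 shows that $\mathbf Y_e$ is independent of $W_{\mathcal K}$, and Step 5 enforces (2). ∎

*D. Proof of Proposition 4*

We use the following result of Csiszár and Körner [9]. Consider a discrete memoryless channel with input $x$, legitimate output $\hat x$ and eavesdropper output $G$. For any input distribution, every rate below $I(x;\hat x)-I(x;G)$ is achievable by a stochastic encoder, with error probability and leakage per letter tending to zero.

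Fix $m$ and $\delta>0$, and use the directions of Section VI.B in each block. Make user 1 a helper by replacing each $S_{1,v}$ with a further independent pad. There are now exactly $F$ pads per time slot. Multiply all of them by a constant $L$, to be chosen. In (7), for $i\ne1$, this changes only the $T_{i,u}$.

The pads reach the eavesdropper along $h_{ej}\mathcal U_j$ for $j\in\mathcal K$ and $h_{e1}\mathcal V_j$ for $j\ne1$. These are $F$ distinct monomials, so, as in Step 1, they almost surely form the columns of an invertible matrix $\mathbf A$. Collecting the pads in $\bar{\mathbf J}$ and the remaining $S_{k,v}$ in $\bar{\mathbf S}$, we have

$$\bar{\mathbf Y}_e=q\mathbf A(L\bar{\mathbf J}+\mathbf C\bar{\mathbf S})+\bar{\mathbf Z}_e,$$

where $\mathbf C$ depends only on the gains. Call a block *exposed* if some column of $\mathbf C$ has $\ell_1$ norm greater than $L$. Choose $L$ so that this has probability at most $\delta$.

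Given the gains and the data, the characteristic function of $L\bar{\mathbf J}+\mathbf C\bar{\mathbf S}$ at $\theta\in\mathbb R^F$ is

$$\prod_l\varphi(L\theta_l)\prod_sE\,e^{\mathrm i(\mathbf C^T\theta)_sS_s}.$$

The first product vanishes unless $\|\theta\|_\infty\le3/L$. In an unexposed block, this inequality implies $\|\mathbf C^T\theta\|_\infty\le3$, and the second product then does not depend on the data, by Lemma 1. So the distribution of the observation in an unexposed block does not depend on the data.

Next choose a compact set of values of the network's own gains, of probability at least $1-\delta$, on which (5) is a basis for every $i$. All users stay silent in blocks whose gains lie outside this set. On the set, $\kappa$ and the variance of $D$ are uniformly bounded, so one value $q=\Theta(\sqrt P)$ serves for all blocks.

Treat a block of data $x_k\in\mathbb Z_q^{an_1}$ of user $k\ne1$ as one letter. Let $\hat x_k$ be the output of Step 3, or an erasure in a silent block. Let $G_k$ equal $x_k$ in an exposed block and an erasure otherwise. For uniform $x_k$,

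$$I(x_k;\hat x_k)-I(x_k;G_k)\ge(1-2\delta)\,an_1\log q-O(1).$$

Each user $k\ne1$ applies a code from [9] to this channel. Write $\mathbf G_k$ for its sequence of outputs $G_k$.

By the property of unexposed blocks, $W_{\mathcal K-1}\to(\mathbf G_k)_{k\ne1}\to\mathbf Y_e$ is a Markov chain. The pattern of exposed blocks is independent of the messages and is determined by each $\mathbf G_k$. Given this pattern, the pairs $(W_k,\mathbf G_k)$ are independent. Therefore

$$I(W_{\mathcal K-1};\mathbf Y_e)\le\sum_{k\ne1}I(W_k;\mathbf G_k)=o(n).$$

Step 5 enforces (2), with Chebyshev's inequality applied given the gains and the data.

Finally, let each user be the helper in one of $K$ independent phases of equal length. The leakages add, and each user achieves every secure DoF below $(1-2\delta)\frac{K-1}K\cdot\frac aF$. Taking $m$ large and $\delta$ small completes the proof. ∎
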